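\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{\LARGE \bf Conditions for Eventual Radio Silence in Event-Triggered Time Coordination of UAVs over Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether UAVs running the event-triggered time-coordination algorithm of Kang, Kaminer, Cichella, and Hovakimyan ever stop transmitting. We consider a constant threshold $h$ and exact path following on a digraph with a spanning tree and maximum in-degree $d$. Suppose that the gains satisfy $b^2\geq4ad$, and that there is a single root or a two-way link between two roots. Then the total number of events on the infinite horizon is at most $C(1+\sqrt{D_0/h})$, where $D_0$ is the initial discoordination, and this order is attained. Without the condition on the roots, there are $O(t/\ln t)$ events up to time $t$. The gain condition is sharp: if $b^2<4ad$, some fixed network with in-degrees at most $d$ transmits forever at a positive rate. The bounds extend to links with bounded outages if each UAV keeps using its predictions of disconnected neighbors. The original law drops these predictions, and can then transmit forever however large the damping is.
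\end{abstract}

\section{INTRODUCTION}
Many multi-UAV missions require the vehicles to reach their destinations together. Coordinated path following meets this requirement by letting each UAV track a point on a planned trajectory, while a consensus protocol adjusts the progress of these points. The protocols in \cite{Xargay,Cichella} exchange information continuously whenever a link is available.

Building on event-triggered consensus \cite{Dimarogonas,Seyboth}, Kang et al.\ removed this need, for switching digraphs in \cite{Kang23} and for fixed digraphs in \cite{Kang25}. In their algorithm, a UAV transmits when its progress differs by a threshold from what its neighbors predict. For suitable gains, they prove exponential convergence to a neighborhood of coordination and a positive minimum inter-event time. The latter is the usual guarantee in this field \cite{Nowzari}. It allows the number of events to grow linearly with the length of the mission.

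One motivation given in \cite{Kang23} is stealth, and for stealth one would like the transmissions to end. The convergence theorems do not decide whether they do, because the limiting neighborhood is wider than the threshold. Indeed, constant thresholds are known to produce limit cycles in other feedback loops \cite{Cervin}. Long-run triggering patterns have been studied mainly for relative thresholds \cite{Postoyan,Gleizer}. Consensus protocols that terminate have been designed for that purpose, using dead zones \cite{DePersis} or integer states with a stopping rule \cite{Rikos}. Closer in form are first-order protocols with quantized or hysteretic communication \cite{Ceragioli11,Ceragioli18}, whose messages lie on a fixed lattice. The algorithm of \cite{Kang23} has no dead zone or stopping rule, and its predictions extrapolate the velocity, so they lie on no lattice. To our knowledge, no sublinear bound on its number of events was known.

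Our contributions concern a constant threshold $h$. Let $a$ be the coupling gain, $b$ the damping gain, and $d$ the maximum in-degree of a digraph with a spanning tree. Path following is assumed exact except in item 4.
\begin{enumerate}
\item If $b^2\geq4ad$, there are $O(t/\ln t)$ events up to time $t$. If $b^2<4ad$, there is a fixed network with in-degrees at most $d$ on which the count can grow linearly.
\item If $b^2\geq4ad$ and there is a single root or a two-way link between two roots, the count is finite and of order at most $h^{-1/2}$ as $h\to0$. This covers all connected bidirectional graphs. For fixed networks we find the leading constant.
\item The upper bounds hold under link outages of any bounded length, with the same gain condition, if predictions of disconnected neighbors stay in the control law. They can fail if these predictions are dropped.
\item Under the hypotheses of item 2, exponentially decaying path-following errors give $O(\ln t)$ events, and finitely many if there is a single root.
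\end{enumerate}
We do not settle whether the count is finite on the remaining digraphs.

Section~II fixes the graph notation and Section~III states the problem. Section~IV proves the upper bounds. Section~V constructs solutions that transmit forever, and Section~VI concludes.

\section{PRELIMINARIES}
\subsection{Graph Theory}
Let $\mathcal D$ be a digraph without loops on $\{1,\dots,n\}$, $n\geq2$. An edge $(i,j)$ means that $i$ receives from $j$. We then set $\mathcal A_{ij}=1$, and otherwise $\mathcal A_{ij}=0$. Write $\mathcal N_i=\{j:\mathcal A_{ij}=1\}$, $d_i=|\mathcal N_i|$, $d=\max_id_i$, and $L=\operatorname{diag}(d_i)-\mathcal A$. A \emph{two-way link} is a pair of edges $(i,j)$, $(j,i)$.

A \emph{root} is a node whose information can reach every node along edges. Thus $\mathcal D$ has a spanning tree exactly when its set $\mathcal R$ of roots is nonempty. The set $\mathcal R$ induces a strongly connected digraph, and $\mathcal N_i\subset\mathcal R$ for $i\in\mathcal R$.

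\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}
\subsection{Path Following of One UAV}
UAV $i$ tracks the point of its planned trajectory indexed by a virtual time $\gamma_i(t)$, with error $e_{PF,i}(t)$. This error enters the coordination law of \cite{Kang23} through a term $\bar\alpha_i$ that satisfies $|\bar\alpha_i|\leq\|e_{PF,i}\|$. Exact path following gives $\bar\alpha_i\equiv0$. With an ideal autopilot, the controller of \cite{PF} makes $e_{PF,i}$ decay exponentially. We study the dynamics on $[0,\infty)$, so that the bounds apply to missions of any length.

\subsection{Time Coordination of the Fleet}
The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$, where the desired pace $\dot\gamma_d(t)$ is continuous and known to all UAVs.

A \emph{sample} of UAV $j$ is a triple $(s,\gamma_j(s),\dot\gamma_j(s))$. Each UAV takes one at time $0$ and one at each of its later \emph{events}. A sample is \emph{current} from the time it is taken until the next event of that UAV. Given $T\geq0$, a sample is \emph{live} at time $t$ if it was current at some time in $[t-T,t]$.

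\begin{assumption}\label{as1}
The digraph $\mathcal D$ has a spanning tree.
\end{assumption}
\begin{assumption}\label{as2}
There is $T\geq0$ such that, for every edge $(i,j)$ and every $t\geq0$, UAV $i$ holds a live sample of UAV $j$. The held sample is piecewise constant in $t$.
\end{assumption}
\begin{assumption}\label{as3}
Either $|\mathcal R|=1$, or two roots are joined by a two-way link.
\end{assumption}
\begin{remark}
A fixed network has $T=0$. For a switching network, $\mathcal D$ is the union of the topologies. Assumption~\ref{as2} then holds if the initial samples are shared and each edge is available at least once in every $T$ seconds, as in a periodic schedule. Each sample needs to cross each edge at most once, so finitely many events require only finitely many transmissions.
\end{remark}

\noindent\textit{Problem (Radio Silence):} Let $N_i(t)$ be the number of events of UAV $i$ in $(0,t]$, and let $N=\sum_iN_i$. Decide whether $N(\infty)$ is finite, and bound it.

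\section{MAIN RESULT}
The \emph{prediction} from a sample of UAV $j$ taken at time $s$ solves
\begin{equation}\label{est}
\ddot{\hat\gamma}=-b(\dot{\hat\gamma}-\dot\gamma_d),\quad
\hat\gamma(s)=\gamma_j(s),\quad\dot{\hat\gamma}(s)=\dot\gamma_j(s).
\end{equation}
Let $\hat\gamma_j$ be the prediction from the current sample of $j$, and $\hat\gamma_{ij}$ the prediction from the sample held by $i$. UAV $j$ has an event when the error $e_j=\hat\gamma_j-\gamma_j$ reaches $\pm h$, where $h>0$ is constant. We use only that $|e_j|\leq h$, with equality in the left limit at each event. With $a,b>0$, the control law is
\begin{equation}\label{law}
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i}(\gamma_i-\hat\gamma_{ij})+\bar\alpha_i.
\end{equation}
\begin{remark}\label{rem:drop}
On a fixed network this is the algorithm of \cite{Kang23,Kang25} with a constant threshold, as used in their simulations. On a switching network, \cite{Kang23} sums only over the edges available at time $t$, whereas \eqref{law} keeps every neighbor in the sum.
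\end{remark}

Until Corollary~\ref{cor}, we suppose that Assumptions~\ref{as1} and \ref{as2} hold, that $\bar\alpha_i\equiv0$, and that
\begin{equation}\label{gain}
b^2\geq4ad.
\end{equation}
Let $\gamma_*$ solve $\ddot\gamma_*=-b(\dot\gamma_*-\dot\gamma_d)$ with $\gamma_*(0)=0$ and $\dot\gamma_*(0)=\dot\gamma_d(0)$. If the desired pace is constant, then $\dot\gamma_*=\dot\gamma_d$. Take $bt/2$ as the new time, rescale $T$ accordingly, and set
\[
x_i=(\gamma_i-\gamma_*)/h,\qquad z_i=x_i+\dot x_i,\qquad k=4a/b^2 .
\]
Write $p,p_j,p_{ij}$ for the predictions $\hat\gamma,\hat\gamma_j,\hat\gamma_{ij}$ normalized in the same way. The threshold is now $1$, and
\begin{equation}\label{sys}
\dot x_i=z_i-x_i,\quad
\dot z_i=-z_i+(1-kd_i)x_i+k\sum_{j\in\mathcal N_i}p_{ij}.
\end{equation}
The prediction from a sample of $j$ taken at $s$ is
\begin{equation}\label{pred}
\begin{aligned}
p(t)&=p(\infty)+e^{-2(t-s)}\big(x_j(s)-p(\infty)\big),\\
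p(\infty)&=\tfrac12\big(x_j(s)+z_j(s)\big).
\end{aligned}
\end{equation}
Condition \eqref{gain} says that $1-kd_i\geq0$. This way of turning a damped second-order protocol into an averaging system is known; see, e.g., \cite{Lin}. Lemmas~\ref{l1} and \ref{l2} adapt the classical shrinking-hull argument \cite{Moreau}. The counting of events in Lemmas~\ref{l3}--\ref{l5} is the new part.

Let $[m(t),M(t)]$ be the smallest interval containing all $x_i(t)$ and $z_i(t)$, together with $p(t)$ and $p(\infty)$ for all samples live at $t$. Put $D(t)=M(t)-m(t)$. The letters $c,C,\lambda$ denote positive constants that depend only on $\mathcal D,a,b,T$ and may change from line to line.

\begin{lemma}\label{l1}
The intervals $[m(t),M(t)]$ are nested and nonincreasing. After taking a sample at time $s$, a UAV has no event for a time $\sqrt{2/D(s)}$.
\end{lemma}
\begin{proof}
Let $J=[m(t_0),M(t_0)]$. Predictions live at $t_0$ stay in $J$. While all $p_{ij}$ lie in $J$, the square $J^2$ is invariant for \eqref{sys}, and by \eqref{pred} new predictions stay in $J$. Induction over the events proves the first claim.

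The error $\epsilon_i=p_i-x_i$ satisfies $\epsilon_i(s)=\dot\epsilon_i(s)=0$ and, until the next event,
\[
|\ddot\epsilon_i+2\dot\epsilon_i|=\Big|k\sum_{j\in\mathcal N_i}(p_{ij}-x_i)\Big|\leq D(s).
\]
Hence $|\epsilon_i(t)|\leq D(s)(t-s)^2/2$. This proves the second claim, and shows that events do not accumulate.
\end{proof}

Given a starting time $t_0$, write $M=M(t_0)$, $m=m(t_0)$, and $\tilde f=M-f$ for any signal $f$. By Lemma~\ref{l1}, these deficits are nonnegative after $t_0$. For $t_0\leq s\leq t$, \eqref{sys} gives
\begin{align}
\tilde x_i(t)&=e^{s-t}\tilde x_i(s)+\int_s^te^{\tau-t}\tilde z_i(\tau)\,d\tau,\label{dx}\\
\tilde z_i(t)&\geq e^{s-t}\tilde z_i(s)+k\int_s^te^{\tau-t}\tilde p_{ij}(\tau)\,d\tau\label{dz}
\end{align}
for each $j\in\mathcal N_i$. Every statement about $M-f$ has a mirror statement about $f-m$.

\begin{lemma}\label{l2}
For $t\geq t_0$, $D(t)\leq Ce^{-\lambda(t-t_0)}D(t_0)+C$.
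\end{lemma}
\begin{proof}
Shift time so that $t_0=0$, and write $D=D(0)$. Let $r$ be a root. By symmetry, assume $\tilde x_r(0)\geq D/2$. Call a signal $f$ \emph{far} if $\tilde f(t)\geq ce^{-t}D-C$ for all $t\geq C$. By \eqref{dx}, $x_r$ is far.

Suppose that $x_j$ is far. A prediction $p$ of $j$ that is live at $t\geq T$ was current at some $t'\in[t-T,t]$. By \eqref{pred},
\[
\tilde p(t)\geq e^{-2T}\tilde p(t')\geq e^{-2T}(\tilde x_j(t')-1).
\]
So the live predictions of $j$ are far. By \eqref{dz} and \eqref{dx}, so are $z_i$ and $x_i$ whenever $j\in\mathcal N_i$. Following a spanning tree, all $x_i$ and all live predictions are far, and so are all $z_i$ with $d_i\geq1$. If $d_i=0$, then $z_i$ is far because $\dot z_i=x_i-z_i$.

Now let $p$ be live at a large time $\Theta$. If its sample was taken after $\Theta/4$, then $\tilde p(\infty)\geq ce^{-\Theta}D-C$ by \eqref{pred}. Otherwise $|p(\infty)-p(\Theta)|\leq e^{-3\Theta/2}D$. For a large enough constant $\Theta$, we therefore have $D(\Theta)\leq(1-\frac c2e^{-\Theta})D+C$. Iterating and using Lemma~\ref{l1} completes the proof.
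\end{proof}

By Lemma~\ref{l2}, there is a constant $\kappa\geq2$ such that
\begin{equation}\label{term}
D(t)\leq\kappa\quad\text{for }t\geq t_0+\lambda^{-1}\ln\max\{1,D(t_0)\}.
\end{equation}
We call the times with $D(t)\leq\kappa$ the \emph{terminal phase}. In this phase, an interval of bounded length contains a bounded number of events, by Lemma~\ref{l1}.

\begin{lemma}\label{l3}
If some root has no event in an open interval $I$ of the terminal phase, then $I$ contains at most $C$ events.
\end{lemma}
\begin{proof}
We may assume that $I=(t_1,t_2)$ is bounded. Let $r$ be the root in question. Put $P_{ij}=\mathcal A_{ij}/d_i$ for $i\neq r$, and $P_{rj}=0$. Since $r$ is a root, $P^\ell\to0$. Fix $\ell$ such that the row sums of $\kappa P^\ell$ are at most $1/3$, and let $\delta=1/(3\ell)$.

Let $\omega_j(I)\leq\kappa$ be the diameter of the set of values $p(t)$, where $t\in I$ and $p$ is a prediction of $j$ live at $t$. Let $\#I$ be the number of events in $I$. We claim that for each $i$ there is an open subinterval $I'$, possibly empty, with
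\begin{equation}\label{shrink}
\omega_i(I')\leq(P\omega(I))_i+\delta,\qquad\#I\leq2\,\#I'+C.
\end{equation}

Let $\Theta$ be a large constant. Let $s$ be the first event time of $i$ in $[t_1+\Theta,t_2)$, or $s=t_2$ if there is none. On $I_1=(t_1+2\Theta+T,s)$, only one prediction of $i$ is live, and it varies by at most $\kappa e^{-2\Theta}\leq\delta$.

Next consider $I_2=(s+T,t_2)$, which is empty if $i=r$. For $i\neq r$, the input $\sum_jP_{ij}p_{ij}$ stays during $I$ in an interval $J$ of length $(P\omega(I))_i$. The planar system \eqref{sys} is exponentially stable and leaves $J^2$ invariant. Hence $x_i$ and $z_i$ are within $\delta/2$ of $J$ on $[t_1+\Theta,t_2)$. So is every prediction of $i$ that is live during $I_2$.

The rest of $I$ consists of at most two intervals of bounded length. Thus whichever of $I_1,I_2$ has more events satisfies \eqref{shrink}.

Apply the claim successively to $i=1,\dots,n$, and repeat this $\ell$ times. Each $\omega_j$ is monotone under inclusion, so the final interval has $\omega_j\leq1/3+\ell\delta<1$ for all $j$. It contains no event, since $p_j$ jumps by $1$ at an event. Hence $\#I\leq2^{n\ell}C$.
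\end{proof}

The roots form a closed subsystem, so it remains to study strongly connected digraphs. Assume for the next two lemmas that $\mathcal D$ is strongly connected, and let $t_0$ lie in the terminal phase.

Since $|\dot x_j|\leq\kappa$, $|\ddot x_j|\leq3\kappa$, and $\tilde x_j\geq0$, Taylor's formula with step $\pm|\dot x_j|/(3\kappa)$ gives $\dot x_j(s)^2\leq6\kappa\tilde x_j(s)$ for $s\geq t_0+1$. For such $s$ it follows that $\tilde z_j(s)\leq C\sqrt{\tilde x_j(s)}$, and a prediction from a sample taken at $s$ satisfies
\begin{equation}\label{near}
\tfrac12\tilde x_j(s)\leq\tilde p(t)\leq C\sqrt{\tilde x_j(s)},\qquad s\leq t\leq\infty.
\end{equation}

Let $s\geq t_0+1$ and $j\in\mathcal N_i$. By \eqref{dz}, there is $\tau\in[s-1,s)$ with $\tilde p_{ij}(\tau)\leq C\tilde z_i(s)$. We call the sample of $j$ held by $i$ at time $\tau$ the \emph{upper parent} of $(i,s)$ at $j$. It was taken at a time $s'<s$, and it is still current at some time $\geq s-T-1$. If $s'\geq t_0+1$, then
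\begin{equation}\label{parent}
\tilde x_j(s')\leq C\tilde z_i(s)\leq C\sqrt{\tilde x_i(s)}.
\end{equation}
\emph{Lower parents} are defined by the mirror construction. The \emph{predecessor} of a sample is the previous sample of the same UAV. Every UAV is now a root, so by Lemma~\ref{l3} a step back to a parent or a predecessor passes at most $C$ events of the terminal phase.

\begin{lemma}\label{l4}
Let $\mathcal D$ be strongly connected with a two-way link, and let $\eta>0$. The number of events that occur while $1+\eta<D(t)\leq\kappa$ is bounded by a constant depending only on $\eta,\mathcal D,a,b,T$.
\end{lemma}
\begin{proof}
Suppose not. Since $D$ is monotone, the pigeonhole principle gives a sequence of solutions and intervals $[t_0,t_1]$ on which $1+\eta<D\leq\kappa$, the number of events tends to infinity, and $D(t_0)-D(t_1)\to0$. Limits below refer to this sequence, and we pass to subsequences when needed. Each sample used below lies within a bounded number of events of $t_1$, and so is taken after $t_0+1$.

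Call a sample of $j$ taken at $s$ \emph{high} if $M-x_j(s)\to0$, and \emph{low} if $x_j(s)-m\to0$. By \eqref{parent}, upper parents of high samples are high. Likewise, lower parents of low samples are low. The value $M(t_1)=M-o(1)$ is attained by a state, a live prediction, or the limit of one. So a high sample exists, by \eqref{parent} or \eqref{near}. Taking parents along paths, we find that every UAV has a high sample. In the same way every UAV has a low sample.

Consider a low sample of $j$ at $s$. Let its predecessor be taken at $s^-$, with prediction $p$. Since $p(s)=x_j(s)\pm1$ and $p(s)\geq m$, we have $p(s)=m+1+o(1)$. Thus $\tilde p(s)\geq\eta-o(1)$, and by \eqref{near} the predecessor is not high. The mirror of \eqref{near} gives $x_j(s^-)-m\geq c$. The mirror of \eqref{dx} then forces $s-s^-\to\infty$.

Let $i,j$ be the ends of the two-way link. Start from a high sample of $i$ and take upper parents alternately at $j$ and $i$. This gives high samples at times $s_0>s_1>\cdots$. Doing the same with lower parents, we reach in boundedly many steps a low sample of $i$ at a time $\sigma<s_0$. Let
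\[
W=[\sigma-2T-4,\ \sigma-T-2].
\]
During $W$, the current sample of $i$ is the predecessor of this low sample. The current sample of $j$ is either the lower parent of $(i,\sigma)$ or the predecessor of that parent. None of these three samples is high.

Let $\ell\geq1$ be the first index with $s_\ell\leq\sigma-T-2$. It is bounded, because $[\sigma-T-2,t_1]$ contains boundedly many events. The high sample taken at $s_\ell$ is still current at some time $\geq s_{\ell-1}-T-1>\sigma-2T-3$. It is therefore current at some time in $W$, a contradiction.
\end{proof}

When $D<1$, no further event is possible. The delicate case is that $D(t)$ decreases to $1$, with the UAVs crossing the threshold ever more slowly. The next lemma rules this out.

\begin{lemma}\label{l5}
Let $\mathcal D$ be strongly connected. There is a constant $\eta>0$ such that, if $D(t_0)\leq1+\eta$, at most $C$ events occur after $t_0$.
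\end{lemma}
\begin{proof}
The constants $c,C$ below do not depend on $\eta$, which is taken small. Call an event of $i$ at $s\geq t_0+1$ \emph{upward} if $x_i(s)=p_i(s-0)+1$, and \emph{downward} otherwise. We have $\tilde x_i(s)\leq\eta$ in the first case and $\tilde x_i(s)\geq1$ in the second. By \eqref{near} and its mirror, the new prediction stays within $\eta'=C\sqrt\eta$ of $M$ or of $m$, respectively.

Hence the events of each UAV alternate in direction. By \eqref{dx} and its mirror, they are at least $\ln(1/\eta)$ apart, and we make this exceed $(n+1)(T+1)$. Assign upper parents to upward events and lower parents to downward events. By \eqref{parent}, an event and its parents have the same direction. After skipping a bounded number of events, we may assume that all samples mentioned below are taken after $t_0+1$.

Consider an upward event of $i$ at $s$. Let $Y$ be the limit of the new prediction, and let $g=|\dot\epsilon_i(s-0)|/2$. Let $s^-,Y^-,g^-$ be the same quantities for the predecessor. As $\epsilon_i$ reaches $-1$ from above, $2g=\dot x_i(s)-\dot p_i(s-0)$. Every prediction satisfies $p+\dot p/2=p(\infty)$. Therefore
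\begin{align}
Y-Y^-&=1+g,\label{jump}\\
z_i(s)&=Y+g+\tfrac12\dot p_i(s-0)\nonumber\\
&\geq Y+g-\eta'e^{-2(s-s^-)}.\label{zlow}
\end{align}
At a downward event the limit likewise drops by $1+g$.

For $j\in\mathcal N_i$, let $s_j$ and $s_j^-$ be the times of the parents of $(i,s)$ and $(i,s^-)$ at $j$. Let $Y_j$ and $Y_j^-$ be the limits of their predictions. The first parent is current at some time $\geq s-T-1>s_j^-$, and the second at some time $\geq s^--T-1$. Thus $s_j>s_j^-$, and
\begin{equation}\label{where}
\text{the events of $j$ in $(s_j^-,s_j]$ lie in $(s^--T-1,s)$.}
\end{equation}
Also, $j$ has no upward event in $(s_j,s]$, by the spacing of its events.

We now bound $z_i(s)$ from above. In \eqref{sys}, the impulse response from the input $d_i^{-1}\sum_jp_{ij}$ to $z_i$ is
\[
G(t)=kd_i\,e^{-t}\cosh\big(t\sqrt{1-kd_i}\big).
\]
It has integral $1$. With $\mu=1-\sqrt{1-kd_i}\in(0,1]$, it lies between $\frac12kd_ie^{-\mu t}$ and $kd_ie^{-\mu t}$. Raising $x_i(t_0)$ and $z_i(t_0)$ to $M$ can only increase $z_i(s)$. So, replacing $p_{ij}$ by $M$ before $t_0$, we obtain
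\begin{equation}\label{conv}
z_i(s)\leq\frac1{d_i}\sum_{j\in\mathcal N_i}\int_{-\infty}^sG(s-\tau)p_{ij}(\tau)\,d\tau .
\end{equation}
On $[s_j-1,s_j)$, the only live sample of $j$ is downward. On $[s_j,s]$, every live sample of $j$ other than the parent is downward. Hence
\[
p_{ij}(\tau)-Y_j\leq
\begin{cases}
\eta', & \tau<s_j-1,\\
-1/2, & s_j-1\leq\tau<s_j,\\
\eta'e^{-2(\tau-s_j)}, & s_j\leq\tau\leq s.
\end{cases}
\]
The $j$th integral in \eqref{conv} is therefore at most
\[
Y_j+kd_i\,e^{-\mu(s-s_j)}\Big(\frac{\eta'}{\mu}-\frac1{12}+\eta'\Big).
\]
For small $\eta$, this and \eqref{where} give
\begin{equation}\label{zup}
z_i(s)\leq\frac1{d_i}\sum_{j\in\mathcal N_i}Y_j-ce^{-(s-s^-)}.
\end{equation}
Taking $\eta'\leq c/2$ and comparing with \eqref{zlow}, we get the first of the inequalities
\begin{equation}\label{key}
Y+g<\frac1{d_i}\sum_{j\in\mathcal N_i}Y_j,\qquad
Y^--g^->\frac1{d_i}\sum_{j\in\mathcal N_i}Y_j^- .
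\end{equation}
The second is its mirror for the downward event at $s^-$.

Let $S_j(I)$ be the sum of the numbers $g$ over the events of $j$ in $I$. The events of $j$ in $(s_j^-,s_j]$ alternate, beginning and ending with an upward one. So \eqref{jump} gives $Y_j-Y_j^-\leq1+S_j((s_j^-,s_j])$. Subtracting the inequalities \eqref{key} and using \eqref{jump} once more yields
\begin{equation}\label{loss}
g^-+2g<\frac1{d_i}\sum_{j\in\mathcal N_i}S_j\big((s_j^-,s_j]\big).
\end{equation}
By symmetry, \eqref{loss} holds for any two consecutive events of $i$.

An interval of length $(n+1)(T+1)$ contains at most $n$ events. So within a bounded time we find $t_a$ such that $(t_a-T-1,t_a]$ contains no event. Suppose that every UAV has at least two events in some interval $I=(t_a,t_b]$. Sum \eqref{loss} over the pairs of consecutive events of $i$ in $I$. The left sides add up to at least $S_i(I)$. For each $j$ the intervals $(s_j^-,s_j]$ are disjoint, and by \eqref{where} the events of $j$ in them lie in $I$. Thus
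\[
S_i(I)<\frac1{d_i}\sum_{j\in\mathcal N_i}S_j(I)\qquad\text{for every }i.
\]
This fails for an index $i$ that maximizes $S_i(I)$. Hence some UAV has at most one event after $t_a$, and Lemma~\ref{l3} completes the proof.
\end{proof}

We now state the main theorem, in the original units. Let $D_0=hD(0)$. This is the diameter of the set of $2n$ numbers $\gamma_i(0)$ and $\gamma_i(0)+\frac2b(\dot\gamma_i(0)-\dot\gamma_d(0))$.

\begin{theorem}\label{thm}
Consider \eqref{est}--\eqref{law} with a constant threshold $h>0$ and $\bar\alpha_i\equiv0$. Let Assumptions~\ref{as1} and \ref{as2} hold, and let $b^2\geq4ad$. There are $C,\lambda>0$, depending only on $\mathcal D,a,b,T$, with the following properties.

(i) Every solution satisfies $N(t)=O(t/\ln t)$ and
\[
|\gamma_i(t)-\gamma_j(t)|+|\dot\gamma_i(t)-\dot\gamma_*(t)|\leq C(D_0e^{-\lambda t}+h).
\]

(ii) If Assumption~\ref{as3} holds, then $\dot\gamma_i-\dot\gamma_*\to0$ and
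\[
N(\infty)\leq C\big(1+\sqrt{D_0/h}\,\big).
\]

(iii) If Assumption~\ref{as3} holds and $T=0$, then for each fixed initial condition
\[
\lim_{h\to0}\sqrt{2h}\,N_i(\infty)=\int_0^\infty\big|a\,(L\gamma^c(t))_i\big|^{1/2}dt<\infty .
\]
Here $\gamma^c$ is the solution under continuous communication, that is, with $\hat\gamma_{ij}=\gamma_j$ in \eqref{law}.
\end{theorem}
\begin{proof}
We begin with (ii), in normalized units. Fix $t_0\geq0$. By Lemma~\ref{l1}, the interval $[t,t+1]$ contains at most $n(1+\sqrt{D(t)/2})$ events. Summing this with Lemma~\ref{l2} and \eqref{term}, at most $C(1+\sqrt{D(t_0)})$ events occur between $t_0$ and the terminal phase.

In the terminal phase the roots have at most $C$ events. Indeed, a single root has no neighbors, so its prediction is exact and it has no events. If there are several roots, apply Lemmas~\ref{l4} and \ref{l5} to the subsystem $\mathcal R$, with its own interval $[m,M]$ and the same $\kappa$. Lemma~\ref{l3} then bounds the events of the whole fleet before, between, and after the events of one root. Therefore
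\begin{equation}\label{tail}
N(\infty)-N(t_0)\leq C\big(1+\sqrt{D(t_0)}\big).
\end{equation}
Taking $t_0=0$ gives the bound in (ii). After the last event all predictions converge, and \eqref{sys} gives $\dot x_i\to0$.

The error bound in (i) follows from Lemma~\ref{l2}. For the count, by (ii) and Lemma~\ref{l3} it suffices to treat a strongly connected digraph on which every UAV has infinitely many events. Let $t_0$ lie in the terminal phase, and let $s^-<s$ be the next two event times of $i$. One of $\tilde x_i(s)$ and $\tilde p_i(s-0)$ is at least $1$. So $\tilde x_i+\tilde z_i\geq1$ at $s$ or at $s^-$. By \eqref{dx} and \eqref{dz}, $\tilde x_i(t)\geq e^{t_0-t}$ for $t\geq s+1$.

Wait until every UAV has had an event after its time $s+1$, then wait a further time $T+1$, and call the resulting time $t_1$. By \eqref{near}, all predictions live during $[t_1-1,t_1]$, and their limits, have deficit at least $\frac12e^{t_0-t_1}$. With \eqref{dz}, this gives
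\[
D(t_1)\leq D(t_0)-ce^{-(t_1-t_0)}.
\]
By Lemma~\ref{l3}, the block $[t_0,t_1]$ contains at most $C$ events. If $\ell$ successive blocks are complete by time $t$, Jensen's inequality gives $c\ell e^{-t/\ell}\leq\kappa$. Hence $\ell=O(t/\ln t)$.

For (iii) we use the original units. Fix $t_0$ and let $f=a(L\gamma^c)_i$. Since $|e_j|\leq h$, we have $\gamma\to\gamma^c$ uniformly on $[0,t_0]$ as $h\to0$. Between events, therefore,
\[
\ddot e_i+b\dot e_i=f+o(1),
\]
with $e_i=\dot e_i=0$ after each event of $i$. On a subinterval where $|f|\leq F$, with $F>0$, the events of $i$ are thus at least $(1-o(1))\sqrt{2h/F}$ apart. On a subinterval where $|f|\geq F>0$, each event is followed by the next, or by the end of the subinterval, within $(1+o(1))\sqrt{2h/F}$. In the latter case the first event comes within time $o(1)$. Otherwise, integrating the equation against a fixed smooth bump function would give $F\leq o(1)$.

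Upper and lower Riemann sums now show that $\sqrt{2h}\,N_i(t_0)\to\int_0^{t_0}|f|^{1/2}dt$. By \eqref{tail} and Lemma~\ref{l2},
\[
\limsup_{h\to0}\sqrt{2h}\,\big(N_i(\infty)-N_i(t_0)\big)\leq C\sqrt{D_0}\,e^{-\lambda t_0/2}.
\]
Letting $t_0\to\infty$ proves (iii).
\end{proof}

\begin{remark}
Part (iii) shows that the square root in (ii) cannot be improved. Condition \eqref{gain} does not involve $T$, so each UAV can check it from its own in-degree. The constant $C$ does depend on the network, and we have not tried to optimize it.
\end{remark}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as1}--\ref{as3} and \eqref{gain} hold, with $h$ constant, and let the path-following errors decay exponentially. Then $N(t)=O(\ln t)$. If $|\mathcal R|=1$, then $N(\infty)<\infty$.
\end{corollary}
\begin{proof}
The equation for $\dot z_i$ in \eqref{sys} gains a term bounded by some $\rho(t)=\rho_0e^{-\nu t}$ with $\nu>0$. Enlarge $[m(t),M(t)]$ by $\int_t^\infty\rho$ on both sides. The intervals are again nested, and Lemma~\ref{l1} holds with $D(s)+\rho(s)$ in place of $D(s)$. Relations \eqref{dx} and \eqref{near} persist. Relations \eqref{dz} and \eqref{parent} acquire an error that tends to $0$ as $t_0\to\infty$. At late times the disturbance is absorbed by the additive constant in Lemma~\ref{l2} and by $\delta$ in Lemma~\ref{l3}. So it suffices to count the events of the roots.

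A single root satisfies $|\epsilon_r|\leq\frac12\int_s^\infty\rho$ after a sample at $s$, and so has finitely many events.

Otherwise, restrict to $\mathcal R$ and suppose that there are infinitely many events. The proof of Lemma~\ref{l4}, applied to intervals with $t_0\to\infty$, gives $\lim D(t)\leq1$. In the proof of Lemma~\ref{l5}, the right sides of \eqref{conv} and \eqref{zup} gain a term $O(e^{-\nu's})$ for some $\nu'\in(0,1)$. So a late event still satisfies its inequality in \eqref{key}, unless $s-s^->\nu's/2$. Each UAV has $O(\ln t)$ such exceptional events up to time $t$. The last paragraph of that proof uses \eqref{key} only for events in $I$. It therefore shows that every late run of $C$ consecutive events contains an exceptional one.
\end{proof}

\section{EXAMPLES OF PERSISTENT COMMUNICATION}
This section gives exact solutions that transmit forever. Throughout, $\bar\alpha_i\equiv0$, the constant $h>0$ is arbitrary, and the proofs use normalized units.

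\begin{proposition}\label{p1}
Let $d\geq1$ be an integer with $b^2<4ad$. There is a fixed strongly connected network with in-degrees at most $d$, and a solution with $\liminf_{t\to\infty}N(t)/t>0$. If $b^2\geq2a$, the network can be chosen bidirectional and the $\gamma_i-\gamma_*$ periodic.
\end{proposition}
\begin{proof}
First let $b^2\geq2a$, so that $k\leq2$. Let $d'\leq d$ be the least integer with $q=kd'>1$. Then $q\leq2$. Take the complete bipartite graph with $d'$ nodes on each side, with state $x$ and prediction $p$ on one side and $-x$, $-p$ on the other. Between events, $w=x+p$ and $\epsilon=p-x$ satisfy
\[
\ddot w+2\dot w+qw=0,\qquad\ddot\epsilon+2\dot\epsilon=qw.
\]
Start from $(x,\dot x)=(1-v,v)$ with $v\in[0,1]$, and ignore the trigger for the moment. Since $q>1$, the function $w+\dot w/2$ has a first positive zero $\tau$. This zero is simple, so it depends continuously on $v$. At the first positive zero of $w$ we have $\dot w<0$, so $\tau$ comes earlier. Hence $w>0$ and $\dot\epsilon>0$ on $(0,\tau]$.

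Since $p+\dot p/2$ is constant, the value of $x+\dot x/2$ at $\tau$ is the negative of its value at $0$. Moreover, $\dot x(\tau)=-v-F(v)$, where
\[
F(v)=2w(\tau)-v(1-e^{-2\tau}).
\]
Clearly $F(0)>0$. For $v=1$ we have $w=2e^{-t}\sin(\beta t)/\beta$ with $\beta=\sqrt{q-1}\leq1$, and $\tan\beta\tau=-\beta$. Thus $\tau>\pi/2$ and
\[
F(1)=2e^{-\tau}\big(2/\sqrt q-\sinh\tau\big)<0 .
\]
Choose $v$ with $F(v)=0$, and scale the initial condition so that $\epsilon(\tau)=1$. The first event then occurs at $\tau$, and the state at that time is the negative of the initial state. The solution has period $2\tau$.

Now let $b^2<2a$, so that $k>2$, and take a directed ring. With $\theta=2\pi/n$, the system $\ddot x+2\dot x+kLx=k\mathcal A\epsilon$ has the pole $-1+\sqrt{1-k(1-e^{\mathrm i\theta})}$. Its real part is $k(k-2)\theta^2/8+O(\theta^3)$, which is positive for large $n$. Since $\epsilon$ is bounded, a large initial condition in this mode gives $\|(Lx,L\dot x)\|\to\infty$.

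On a unit interval without events, $\epsilon$ solves a fixed linear differential equation with constant coefficients. The bound $|\epsilon_i|\leq1$ therefore bounds its first three derivatives by a constant. Then $\ddot\epsilon+2\dot\epsilon=k(Lx-\mathcal A\epsilon)$ bounds $Lx$ and $L\dot x$. So every sufficiently late unit interval contains an event.
\end{proof}

\begin{remark}
By Theorem~\ref{thm} and Proposition~\ref{p1}, $N(t)/t\to0$ for all solutions on all fixed digraphs with a spanning tree and in-degrees at most $d$ if and only if $b^2\geq4ad$. The periodic solutions are caused by the triggering, since continuous communication on a connected bidirectional graph achieves coordination for all $a,b>0$. The gains $a=3.75$, $b=4.82$ of \cite{Kang23,Kang25} satisfy \eqref{gain} only for $d=1$. With these gains, four UAVs on a bidirectional square can transmit forever.
\end{remark}

\begin{proposition}\label{p2}
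Let $b^2\geq4a$, and let unavailable edges be dropped from the sum, as in \cite{Kang23} (Remark~\ref{rem:drop}). There is a periodically switching network of five UAVs such that $\liminf_{t\to\infty}N(t)/t>0$ on a nonempty open set of initial conditions. At every instant this network is a directed tree rooted at UAV $1$.
\end{proposition}
\begin{proof}
Let UAV $j$ always listen to UAV $j-1$, for $j=2,3,4$. Start UAVs $1,\dots,4$ at $x_j=\frac34(j-1)$ with $\dot x_j=0$. Their initial predictions are constant. By \eqref{sys}, $x_j$ stays between $p_{j-1}$ and $p_j$ for $j=2,3,4$. So $|\epsilon_j|\leq3/4$, these four UAVs have no events, and $p_1\equiv0$, $p_4\equiv9/4$.

Let UAV $5$ start at $x_5=\dot x_5=0$ and listen alternately to UAVs $1$ and $4$, for a time $\Theta$ each. For large $\Theta$, the phases end alternately with $x_5<1/16$ and $x_5>35/16$. At these times $p_5<17/16$ and $p_5>19/16$, respectively. A prediction is monotone, so UAV $5$ has an event in every period.

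A small change of the initial condition changes the states and $p_1,\dots,p_4$ by an amount that is small uniformly in time. The same argument then applies.
\end{proof}

This network meets the integral connectivity assumption of \cite{Kang23}, and $b$ may be arbitrarily large. If UAV $5$ keeps both predictions in its sum, as in \eqref{law}, Theorem~\ref{thm} shows that the same fleet falls silent whenever $b^2\geq8a$.

\section{CONCLUSION}
With a constant threshold and exact path following, $b^2\geq4ad$ is the exact worst-case condition for the event rate to vanish on fixed digraphs with a spanning tree. Under this condition, a single root or one two-way link between roots makes the total number of events finite, of order $h^{-1/2}$ for small $h$. Keeping the predictions of disconnected neighbors carries the upper bounds over to networks with bounded outages. It remains open whether Assumption~\ref{as3} can be removed from the finiteness result.

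\end{document}
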